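# Polynomial-Time Convergence of a Multi-Objective Evolutionary Algorithm on Random Linear Problems

Claude

*Autonomous unpublished manuscript*

**Abstract-** We prove that an elitist evolutionary algorithm with an unbounded archive, uniform crossover and standard bit mutation finds the entire Pareto set of a random linear 0/1 problem in expected polynomial time. This holds for every fixed number $d$ of objectives and every initial archive. The coefficient vectors must be independent and bounded, with bounded densities that are bounded below near the origin. Parent selection must give every small occupied region of the objective space an inverse polynomial chance. Fitness sharing with a small radius qualifies. So does uniform selection if the coefficients are uniform integers from a sufficiently large polynomial range. With at least $d$ parents per crossover, the bound holds for all but a vanishing fraction of the instances. With two parents and $d\ge 3$, it holds for all but a fraction $\varepsilon$, with an exponent depending on $\varepsilon$.

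## 1 Introduction

Limit theorems for multi-objective evolutionary algorithms leave open how long one has to wait. Rudolph and Agapie (2000) discuss an algorithm PR, going back to Peschel and Riedel (1977), which stores all non-dominated solutions and uses them as parents. It converges to the entire Pareto set if the variation operators have a positive transition matrix. Its version with standard bit mutation is now called GSEMO, and it may need order $n^n$ steps on $n$ bits (Giel 2003).

Runtime bounds for the entire Pareto front mostly concern designed benchmarks (Laumanns et al. 2004), including some on which crossover helps (Qian et al. 2013; Dang et al. 2023), or problems with few distinct weights (Tavassoli Kejani et al. 2026). For NP-hard problems one typically obtains the optima of weighted sums (Neumann 2007) or an approximation (Horoba 2010), or one uses a representation that imitates dynamic programming (Doerr et al. 2011).

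We consider linear objectives on $\{0,1\}^n$. Two such objectives already contain the knapsack problem. Random instances have polynomially many Pareto optima and can be solved by dynamic programming (Beier and Vöcking 2004; Röglin and Teng 2009). Local search does well on them in experiments (Liefooghe et al. 2013), although Pareto sets need not be connected (Gorski et al. 2011).

We show that PR with crossover solves these instances exactly in polynomial time, subject to a condition on parent selection (Theorem 1). The algorithm sees only objective values. To our knowledge, this is the first average-case polynomial bound for a general-purpose evolutionary algorithm that computes the whole Pareto set of an NP-hard problem.

The proof measures a solution by its loss in a weighted sum of the objectives. This device, and bounds of order $(\log n)^2/n$ on the loss of optimal solutions, are due to Lueker (1982), Goldberg and Marchetti-Spaccamela (1984) and Dyer and Frieze (1989). Solutions of small loss are counted in a similar way by Dey et al. (2021) and Borst et al. (2020). We also use the covering by random translates of Erdős and Rényi (1965). The new step is to locate, within a factor of two and for all trade-offs at once, the loss at which solutions become dominated. It follows that, away from the single-objective optima, every Pareto optimum can be recombined from two simpler ones, up to a bounded number of bits.

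Section 2 collects the tools. Section 3 presents the algorithm and proves the theorem. Section 4 verifies its condition for several selection operators and shows that crossover cannot simply be omitted. Section 5 lists what remains open.

## 2 Mathematical Prelude

### 2.1 Random Linear Problems

Fix $d\ge2$ and $\phi\ge1$. We minimize
$$f(x)=\sum_{i=1}^n x_iv_i,\qquad x\in\{0,1\}^n,\quad v_i\in[-1,1]^d .$$
A solution $z$ *dominates* $y$ if $f(z)\le f(y)$ in every coordinate and $f(z)\ne f(y)$. We write $\mathcal M_f(A)$ for the set of members of $A$ that no member of $A$ dominates. The *Pareto set* is $\mathcal M_f(\{0,1\}^n)$. Bit positions are called *items*, and $\|\cdot\|$ is the maximum norm.

**Definition 1** The function $f$ is *$\phi$-random* if $v_1,\dots,v_n$ are independent and each has a density that is at most $\phi$ everywhere and at least $1/\phi$ on $[-1/\phi,1/\phi]^d$. □

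The objectives may be correlated, and different items may have different distributions. Throughout, $n$ is large. Unless stated otherwise, constants depend only on $d$, $\phi$ and the fixed parameters of the algorithm.

### 2.2 Frames

**Definition 2** A *frame* is a vector $\nu=(N_1,\dots,N_d)\in\{1,\dots,n\}^d$ with a distinguished index $k$ such that $N_k=n$. Its *size* is $N=\prod_{j\ne k}N_j$, and $L=\ln N$. □

When working in one frame we take $k=d$, assume that $N$ exceeds a suitable constant, and let $o(1)$ refer to $N\to\infty$.

Let $G$ be the almost surely unique minimizer of $\nu\cdot f$. We identify a solution with the set of items in which it differs from $G$. Flipping item $i$ in $G$ raises $\nu\cdot f$ by the *cost* $c_i=|\nu\cdot v_i|$. It changes the first $d-1$ objectives by a vector $u_i$. For a set of items, or an integer vector, $z$ put
$$c(z)=\sum_i z_ic_i,\qquad u(z)=\sum_i z_iu_i,$$
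and write $u^j(z)$ for the $j$th coordinate of $u(z)$. Then
$$
\begin{aligned}
f_j(y)-f_j(z)&=u^j(y)-u^j(z)\qquad(j<d),\\
n\,(f_d(y)-f_d(z))&=c(y)-c(z)-\sum_{j<d}N_j\,(u^j(y)-u^j(z)).
\end{aligned}\tag{1}
$$
In particular, if $z$ dominates $y$, then
$$c(z)<c(y)\quad\text{and}\quad 0\le N_j\,(u^j(y)-u^j(z))\le c(y)\quad(j<d).\tag{2}$$

The map $v\mapsto(v^1,\dots,v^{d-1},\nu\cdot v/n)$ preserves volume. With $s=1/(2d\phi)$, Definition 1 therefore gives the following.

**Fact 1** Each $c_i$ has density $O(1/n)$ everywhere and $\Omega(1/n)$ on $[0,L^3]$. Given all costs, the $u_i$ are independent. If $c_i\le L^3$, the conditional density of $u_i$ is $O(1)$ everywhere and $\Omega(1)$ on $[-s,s]^{d-1}$. □

**Lemma 1** There is a constant $\alpha$ such that, with probability at least $1-N^{-3}$, a frame is *regular* in the following sense:

- (R1) At most $L/2$ costs are at most $L/\alpha$.
- (R2) For every $t\ge L$, at most $\alpha t$ costs are at most $t$.
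- (R3) Every interval of length $\alpha L$ in $[0,L^3]$ contains at least $L$ costs.

**Proof:** Apply Chernoff bounds with Fact 1. Condition (R1) fails with probability $(O(1/\alpha))^{L/2}$. For large $\alpha$, more than $\alpha t/2$ costs lie below $t$ with probability at most $e^{-4t}$. Summing over $t=L,2L,4L,\dots$ gives (R2). For (R3), cut $[0,L^3]$ into intervals of length $\alpha L/2$. Each contains fewer than $L$ costs with probability at most $N^{-5}$. □

In a regular frame, (R2) implies
$$\sum_i(1+bc_i)^2e^{-bc_i}=O(L)\quad\text{for } b=\Theta(1/L),\tag{3}$$
$$|z|\le\alpha L+c(z)/L\quad\text{for every solution } z.\tag{4}$$

### 2.3 The Critical Cost

For $b>0$, draw a solution by including each item independently with probability $q_i=1/(1+e^{bc_i})$. The probability of $z$ is $e^{-bc(z)}/Z$ for some $Z\ge1$. The entropy of this distribution is
$$H(b)=\ln Z+b\sum_iq_ic_i=\sum_ih(bc_i),\qquad h(t)=\ln(1+e^{-t})+\frac t{1+e^t}.$$
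The function $h$ is decreasing, and $q_i\le h(bc_i)\le(1+bc_i)e^{-bc_i}$.

Let $\beta$ solve $H(\beta)=L$. For $b=\beta$ define
$$\bar c=\sum_iq_ic_i,\qquad \bar u=\sum_iq_iu_i .$$
We call $\bar c$ the *critical cost*. It depends only on the costs.

**Lemma 2** In a regular frame, $\beta=\Theta(1/L)$, $\bar c=\Theta(L^2)$ and $\|\bar u\|=O(L)$. For $b=\beta$, the cost has variance $O(L^3)$ and each objective has variance $O(L)$. For every $E$,
$$|\{z:c(z)\le E\}|\le N\,e^{\beta(E-\bar c)}.\tag{5}$$

**Proof:** If $bL$ is a small constant, (R3) provides more than $L/h(1)$ items with $bc_i\le1$, so $H(b)>L$. If $bL$ is a large constant, the items of (R1) contribute at most $(L/2)\ln2$ to $H(b)$. By (R2) the others contribute at most $L/2$, so $H(b)<L$. Hence $\beta=\Theta(1/L)$.

The upper bounds follow from (3). The items with costs in $[\alpha L,2\alpha L]$ give $\bar c=\Omega(L^2)$. Finally, $z$ has probability $N^{-1}e^{-\beta(c(z)-\bar c)}$, which yields (5). □

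### 2.4 Coincidences

**Lemma 3** Condition on the costs. Let $w_1,\dots,w_m$ be linearly independent integer vectors supported on items of cost at most $L^3$. For measurable $B\subseteq\mathbb R^{d-1}$,
$$\mathsf P\{u(w_1),\dots,u(w_m)\in B\}\le(O(1)\operatorname{vol}B)^m .$$

**Proof:** Choose $m$ items on which the vectors form a nonsingular matrix, and condition on all other $u_i$. The map from the remaining $u_i$ to $(u(w_1),\dots,u(w_m))$ is affine, and its determinant is a nonzero integer. Now apply Fact 1. □

Projection to suitable coordinates also shows the following.

**Fact 2** An affine subspace of dimension less than $m$ contains at most $3^m$ vectors from $\{-1,0,1\}^n$. □

## 3 Base Algorithm & Its Analysis

### 3.1 Algorithm PRX

Fix a number $\rho\ge2$ of parents and a crossover probability $p_c\in(0,1)$. *Uniform crossover* copies each bit from an independently and uniformly chosen parent. To allow for rounding, we run the algorithm on a function $g$ close to $f$. The main case is $g=f$.

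```
A(0) is any nonempty set of mutually incomparable solutions
t = 0
repeat
  draw ρ parents independently from A(t)        (pre-selection)
  with probability p_c let y be their uniform crossover,
    otherwise let y be the first parent
  flip each bit of y independently with probability 1/n
  A(t+1) = M_g(A(t) ∪ {y}), keeping one solution per objective vector
  t ← t + 1
until stopping criterion fulfilled
```

**Definition 3** A pre-selection is *$(\sigma,\pi)$-fair* if, in every iteration and for every $a\in A(t)$, it draws a parent $y$ with $\|g(y)-g(a)\|\le\sigma$ with probability at least $\pi$. □

**Theorem 1** *Let $f$ be $\phi$-random.*

*(a) For every $\varepsilon>0$ there is a constant $C$, depending also on $\varepsilon$, such that for large $n$ the following holds with probability at least $1-\varepsilon$ over $f$. Let $g$ be any linear function with $\|g(x)-f(x)\|\le n^{-C}$ for all $x$, and let the pre-selection be $(n^{-C},\pi)$-fair. Then, from every initial archive, the expected number of iterations until $A(t)$ equals the Pareto set of $g$ is at most $n^C\pi^{-\rho}$.*

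*(b) If $\rho\ge d$, the same conclusion holds with probability $1-o(1)$ as $n\to\infty$, for a single constant $C$. This includes two objectives with two parents.*

Proposition 1 shows that solutions of cost at most $\frac34\bar c$ become Pareto-optimal after a bounded repair. Propositions 2 and 3 show that, apart from a few near the single-objective optima, Pareto optima have cost at most $\frac32\bar c$ in a suitable frame. Halving such an optimum therefore produces its two parents.

### 3.2 Below the Critical Cost

**Proposition 1** There is a constant $r$ such that, given the costs of a regular frame, the following holds with probability at least $1-N^{-3}$. Every $y$ with $c(y)\le\frac34\bar c$ can be made Pareto-optimal by deleting at most $r$ items.

**Proof:** By Lemma 2 there is a constant $\kappa>0$ such that at most $N^{1-\kappa}$ solutions have cost at most $\frac34\bar c$. Put $m=\lceil10/\kappa\rceil$ and $r=3^m$.

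Fix $y$. Consider all vectors $w=z-y'$, where $c(z)\le\frac34\bar c$ and $y'$ arises from $y$ by deleting at most $r$ items. By (4) there are at most $N^{1-\kappa}L^{O(1)}$ of them. Call $w$ *dangerous* if $|u^j(w)|\le\bar c/N_j$ for all $j<d$. This box has volume $L^{O(1)}/N$. By Lemma 3, the probability that there are $m$ linearly independent dangerous vectors is at most
$$\big(N^{-\kappa}L^{O(1)}\big)^m\le N^{-5}.$$
After a union bound over $y$, we may assume by Fact 2 that each $y$ has at most $r$ dangerous vectors.

For each dangerous vector that has an entry $-1$, select one item with this entry. Let $S$ be the set of selected items. Suppose that $z$ dominates $y\setminus S$. By (2), the vector $w=z-(y\setminus S)$ is dangerous. It has an entry $-1$ because $c(z)<c(y\setminus S)$. The item selected for $w$ then lies in both $S$ and $y\setminus S$, a contradiction. □

### 3.3 Above the Critical Cost

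**Proposition 2** There is a constant $\delta>0$ such that, given the costs of a regular frame, the following holds with probability at least $1-N^{-3}$. For every $\xi\in\mathbb R^{d-1}$ with $\|\xi-\bar u\|\le\delta L$ there is a solution $z$ with
$$c(z)\le\tfrac54\bar c\quad\text{and}\quad0\le N_j\,(\xi_j-u^j(z))\le2\quad(j<d).$$

**Proof:** We choose a large constant $M$ and then a much larger constant $K$. By (R3) we can reserve three disjoint *pools* of $\lceil ML\rceil$ items each, with costs in $[KL,2KL]$. Let $\beta_0>0$ be a constant with $\beta\ge\beta_0/L$, and put $\delta=4M\,h(\beta_0K)$. The pools contribute at most $\delta L$ to the entropy and to $\sum_iq_i$. Note that $K\delta\to0$ as $K\to\infty$.

*Step 1: a set of volume $N^{-3\delta}$.* Expose the vectors $u_i$ of the unreserved items, and restrict the distribution of Section 2.3 to these items. Its entropy is at least $(1-\delta)L$ and its mean cost is at most $\bar c$. The mean $\bar u'$ of $u$ satisfies $\|\bar u'-\bar u\|\le\delta L$.

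Call $z$ a *seed* if its cost is within $O(L^{3/2})$ of the mean and $\|u(z)-\bar u'\|=O(\sqrt L)$. By Chebyshev's inequality we can choose these constants so that the see'ds have total probability at least $1/2$. Each seed has probability at most $N^{-1+\delta+o(1)}$. Hence there are at least $N^{1-\delta-o(1)}$ seeds.

All seeds lie in the family $\mathcal Z$ of sets of unreserved items with cost at most $E_0=\bar c+L^{7/4}$. This family depends only on the costs, and $|\mathcal Z|\le N^{1+o(1)}$ by (5). Let
$$B=[0,N^{-\delta}/N_1]\times\prod_{1<j<d}[0,1/N_j],\qquad\text{so that }\operatorname{vol}B=N^{-1-\delta}.$$

Put $m=\lceil6/\delta\rceil$. Suppose some point lies in more than $3^m$ of the boxes $u(z)+B$ with $z\in\mathcal Z$. By Fact 2 there are then affinely independent $z_0,\dots,z_m\in\mathcal Z$ with $u(z_l-z_0)\in B-B$ for all $l$. By Lemma 3 this has probability at most
$$N^{1+o(1)}\big(N^{-\delta+o(1)}\big)^m\le N^{-4}.$$
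Otherwise the boxes of the seeds cover volume at least $N^{-2\delta-o(1)}$. They lie within $O(\sqrt L)$ of $\bar u'$. Some cube of side $s/2$ thus contains a part $U$ of their union with $\operatorname{vol}U\ge N^{-3\delta}$.

Call a set *covered at cost $E$* if it lies in the union of the boxes $u(z)+B$, where $z$ consists of exposed items and $c(z)\le E$. Thus $U$ is covered at cost $E_0$. If $i$ is a pool item not used in covering $U$, then $U+u_i$ is covered at an extra cost of at most $2KL$.

*Step 2: growth to constant volume.* Let $C_1$ bound the densities in Fact 1. Let $C_2$ be an integer such that every cube of side $2+s/2$ is covered by $C_2$ cubes of side $s/2$. Put $\gamma=1/(8C_1C_2)$.

While $\operatorname{vol}U<\gamma$, perform the following round. Start with $V=\emptyset$. Expose new items $i$ from the first pool, each time replacing $V$ by $V\cup(U+u_i)$. Stop when $\operatorname{vol}V\ge2C_2\operatorname{vol}U$.

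Before each exposure we have $\operatorname{vol}V\le1/(4C_1)$, and hence
$$\mathsf E\operatorname{vol}\big(V\cap(U+u_i)\big)\le C_1\operatorname{vol}U\operatorname{vol}V\le\tfrac14\operatorname{vol}U .$$
With conditional probability at least $1/2$, the exposure therefore adds at least $\frac12\operatorname{vol}U$. A round ends after at most $4C_2$ such successes. We then replace $U$ by a part of $V$ that lies in a cube of side $s/2$ and has at least twice the old volume.

There are at most $5\delta L$ rounds. For large $K$ they need at most $L$ successes in total. For large $M$, independent of $K$, the first pool supplies these except with probability $N^{-4}$. Each round moves $U$ by at most $1$ and adds at most $2KL$ to the cost. The final set $U$ has volume at least $\gamma$ and lies within $6\delta L$ of $\bar u'$.

*Step 3: moving to the target.* Expose the second pool, and cut $[-s,s]^{d-1}$ into cubes of side $s/4$. For large $M$, except with probability $N^{-4}$, each cube contains at least $L$ of the exposed vectors.

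Let $\|\xi'-\bar u'\|\le3\delta L$, and let $e$ be the vector from the center of the cube containing $U$ to $\xi'$. Clip $e$ coordinatewise to $[-s,s]$, and translate $U$ by an unused pool vector within $s/4$ of the result. This replaces $\|e\|$ by at most $\max\{\|e\|-3s/4,\ s/4\}$. After $O(\delta L)\le L$ such steps we obtain a translate $U'$ with
$$\xi'-U'\subseteq[-s,s]^{d-1}.$$

*Step 4: hitting the target.* Expose the third pool. Each of its items independently satisfies $\xi'\in U'+u_i$ with probability $\Omega(\gamma)$. For large $M$, all of them fail with probability at most $N^{-6}$.

Take a union bound over the $N^{1+o(1)}$ points $\xi'\in\prod_{j<d}(\mathbb Z/N_j)$ within $3\delta L$ of $\bar u'$. Each is covered at cost
$$E_0+O(\delta L)\cdot2KL .$$
The implied constant does not depend on $K$, so this is at most $\frac54\bar c$ for large $K$. Given $\xi$, round it down to such a point $\xi'$. The failure probabilities sum to less than $N^{-3}$. □

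### 3.4 Finding a Frame for Each Optimum

Call $x$ *nearly optimal* if no $z$ satisfies $f_j(z)\le f_j(x)-1/n$ for all $j$. Every Pareto optimum is nearly optimal. Call $y\neq x$ a *rival* of $x$ if $f_j(y)\le f_j(x)+1/n$ for all $j$. In every frame a rival satisfies $c(y)\le c(x)+d$.

Let $N_0$ be an integer that exceeds a suitable constant and is at most $(\ln n)^{1/7}$. The constants in this subsection do not depend on $N_0$. Let $x^{(k)}$ be the minimizer of $f_k$, and put
$$Q_k=\{i:\ n|v_i^k|\le N_0^3\}.$$

**Proposition 3** With probability $1-O(1/N_0)$ the following statements hold.

(i) Every frame of size $N\ge N_0/d$ is regular and satisfies the conclusions of Propositions 1 and 2.

(ii) For all $k$ and $t\ge N_0$, only $O(t)$ items have $n|v_i^k|\le t$. Moreover, $|v_i^j|\ge N_0^{-4}$ whenever $i\in Q_k$ and $j\ne k$.

(iii) Every nearly optimal $x$ has one of two types.

- *Inner type:* $c(x)\le\frac32\bar c$ in some frame of size $N\ge N_0/d$.
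- *Corner type:* for some $k$, the solution $x$ and all its rivals differ from $x^{(k)}$ only within $Q_k$.

**Proof:** The sum of $N^{-2}$ over all frames is at most $d\,(\pi^2/6)^{d-1}$. Hence the sum of $N^{-3}$ over the frames in (i) is $O(1/N_0)$, which proves (i).

The first part of (ii) follows from Chernoff bounds, as in Lemma 1. The expected number of items violating the second part is $O(N_0^3N_0^{-4})$. We now deduce (iii) from (i) and (ii).

*Step 1: a continuous family of centers.* Let
$$\mathcal D=\Big\{\omega\in\mathbb R^d:\ 0\le\omega_j\le n-N_0,\ \sum_j\omega_j=n\Big\},\qquad \ell(\omega)=\sum_j\ln(1+\omega_j)-\ln n .$$
For $\omega\in\mathcal D$ consider the distribution on $\{0,1\}^n$ proportional to $e^{-b\,\omega\cdot f(y)}$. Almost surely, any $d$ of the $v_i$ are linearly independent. As $b$ grows, the entropy therefore decreases strictly from $n\ln2$ to at most $(d-1)\ln2$. So there is a unique $b(\omega)$ for which it equals $\ell(\omega)$, and $b(\omega)$ is continuous. The resulting mean $\mu(\omega)$ of $f$ is continuous too.

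Given $\omega$, let $k$ be the index of a largest coordinate and put $\omega'=n\omega/\omega_k$. Define a frame $\nu$ by $N_j=\max\{1,\lceil\omega_j'\rceil\}$. It has size $N\ge N_0/d$, and $L=\ell(\omega)+O(1)$. Let $\bar f$ be the mean of $f$ under the distribution of Section 2.3 in this frame. We claim that
$$b(\omega)=\Theta(1/L),\qquad\|\mu(\omega)-\bar f\|=O(1).\tag{6}$$

For $b\in[\beta/2,2\beta]$, replacing $\nu$ by $\omega'$ changes each $b\,\nu\cdot v_i$ by $O(1/L)$. By (3), this changes the entropy and the mean of $f$ by $O(1)$. In the same range, (R3) and (3) give
$$\frac{\mathrm dH}{\mathrm d\ln b}=-\sum_i(bc_i)^2q_i(1-q_i)=-\Theta(L),$$
while the mean of $f$ has derivative $O(L)$ with respect to $\ln b$. The direction $\omega'$ therefore attains entropy $\ell(\omega)$ at $b=\beta(1+O(1/L))$. This proves (6).

*Step 2: centering at $x$.* Let $x$ be nearly optimal, and put $F(\omega)=f(x)-\mu(\omega)$. By Brouwer's theorem, the map sending $\omega$ to the Euclidean projection of $\omega-F(\omega)$ onto $\mathcal D$ has a fixed point $\omega$. With $F=F(\omega)$, this point minimizes the linear form $\tilde\omega\mapsto F\cdot\tilde\omega$ on $\mathcal D$.

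We work in the frame of $\omega$ and put $\tau=\min_{j\ne k}F_j$. Moving mass between two coordinates of $\omega$ shows:

- $F_j=\tau$ for all $j\ne k$ with $\omega_j>0$;
- $F_k\le\tau$, with equality if $\omega_k<n-N_0$.

The entropy formula gives $\omega\cdot\mu(\omega)-\min_y\omega\cdot f(y)\le\ell(\omega)/b(\omega)=O(L^2)$. Hence
$$n\tau\ge\omega\cdot F\ge-O(L^2),$$
so $\tau\ge-1$. By (6), for $j\ne k$,
$$u^j(x)-\bar u^j=F_j+O(1)\ge-O(1).\tag{7}$$

We may thus apply Proposition 2 to
$$\xi_j=\min\{u^j(x),\ \bar u^j+\delta L\}-1/n .$$
The resulting $z$ is better than $x$ by at least $1/n$ in every objective $j\ne k$. Since $x$ is nearly optimal, this fails for objective $k$. By (1),
$$c(x)\le\tfrac54\bar c+3d+\sum_{j\ne k}N_j\max\{0,\ u^j(x)-\bar u^j-\delta L\}.\tag{8}$$

*Step 3: the case $\omega_k<n-N_0$.* Here $F_j\ge\tau$ for all $j$. By Lemma 2, (6) and Chebyshev's inequality, some solution has its objective vector within $O(\sqrt L)$ of $\mu(\omega)$. Near optimality of $x$ gives $\tau=O(\sqrt L)$.

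By (7), only indices with $\omega_j=0$ contribute to the sum in (8), and these have $N_j=1$. By (4) the sum is at most
$$d\,(|x|+O(L))\le d\,c(x)/L+O(L).$$
Hence $c(x)\le(\frac54+o(1))\bar c$, and $x$ has inner type.

*Step 4: the case $\omega_k=n-N_0$.* Here $N_j\le2N_0$ for $j\ne k$. Thus $L=O(\ln N_0)$, and $c_i$ differs from $n|v_i^k|$ by at most $2dN_0$. By (ii),
$$|x|\le c(x)/(4dN_0)+O(N_0).$$
The sum in (8) is at most $2dN_0(|x|+O(L))\le c(x)/2+O(N_0^2)$. So $x$ and all its rivals have cost $O(N_0^2)$, and they differ from $G$ only within $Q_k$. The solution $G$ differs from $x^{(k)}$ only at items with $n|v_i^k|\le2dN_0$. Hence $x$ has corner type. □

**Lemma 4** There is a constant $C_0$ such that, with probability $1-O(1/N_0)$, the statements of Proposition 3 hold together with the following.

(iv) $|\lambda\cdot v_i|\ge n^{-C_0}$ for all $i$ and all nonzero $\lambda\in\{0,\dots,n\}^d$.

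(v) If $x$ is nearly optimal and $y$ is a rival of $x$, then $|f_j(x)-f_j(y)|\ge n^{-C_0}$ for all $j$.

(vi) There are at most $n^{C_0}$ nearly optimal solutions.

**Proof:** Each $\lambda\cdot v_i$ has bounded density, so (iv) follows from a union bound.

There are at most $dn^{d-1}$ frames. By (5), a regular frame has $n^{O(1)}$ solutions of cost at most $2\bar c$. These families contain all solutions of inner type together with their rivals. Given the costs, (1) and Fact 1 show that $f_j(x)-f_j(y)$ has density $O(n)$ for any two distinct members of one family.

For the corner type, condition on $Q_k$. The $v_i$ with $i\in Q_k$ remain independent and have densities $O(n)$. Under (ii), at most $3^{|Q_k|}\le n$ difference vectors $x-y$ are possible. Union bounds give (v) with failure probability $O(1/n)$, and the same counts give (vi). □

### 3.5 Proof of Theorem 1

For part (a), let $N_0$ be a constant so large that (i)–(vi) hold with probability at least $1-\varepsilon$. For part (b), let $N_0=\lfloor(\ln n)^{1/7}\rfloor$. Assume (i)–(vi), and let $\sigma=n^{-C}$ with $C\ge C_0+3$.

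*Pareto optima are kept and selected.* Let $x$ be Pareto-optimal for $f$ or for $g$. Then $x$ is nearly optimal. Suppose that some $y\ne x$ has $f_j(y)\le f_j(x)+3\sigma$ for all $j$. By (v), $y$ is better than $x$ by at least $n^{-C_0}$ in every coordinate of $f$. It then dominates $x$ under both functions, a contradiction.

Consequently $f$ and $g$ have the same Pareto set, and no other solution has its $g$-value within $\sigma$ of $g(x)$. Once generated, $x$ stays in the archive. Each draw of a parent then selects it with probability at least $\pi$.

*Phase 1: weighted sums.* Fix a nonzero $\lambda\in\{0,\dots,n\}^d$. By (iv), the coefficients of $\lambda\cdot g$ have the same signs as those of $\lambda\cdot f$, and absolute values at least $n^{-C_0}/2$. The common unique minimizer is Pareto-optimal.

Let $\Delta$ be the smallest value of $\lambda\cdot g$ in the archive, minus its global minimum. This quantity never increases. If it is positive, it is at least $n^{-C_0}/2$.

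With probability at least $(1-p_c)\pi/(en)$, the first parent is within $\sigma$ of a best member, crossover is skipped, and mutation makes only the most improving single flip. The new value of $\Delta$ is then at most
$$(1-1/n)(\Delta+dn\sigma)\le\big(1-1/(2n)\big)\Delta .$$
Initially $\Delta=O(n^2)$, so $O(n\log n)$ such events suffice. Summing over $\lambda$, all these minimizers are in the archive after $n^{O(1)}/\pi$ expected iterations. They include the solution $G$ of every frame.

*Phase 2: recombination.* We show that, while some Pareto optimum is missing, each iteration creates a missing one with probability at least $\pi^\rho n^{-O(1)}$. In part (a), the exponent may depend on $N_0$.

Suppose first that a missing optimum has inner type. In its frame, choose a missing Pareto optimum $x$ with $c(x)\le\frac32\bar c$ and with as few items as possible. It is nonempty because $G$ is present. Order its items arbitrarily. Let $y_1$ be the longest initial segment of cost at most $c(x)/2$, let $i$ be the next item, and let $y_2$ be the rest. Then
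$$x=y_1\cup\{i\}\cup y_2,\qquad c(y_1),\,c(y_2)\le\tfrac34\bar c .$$

By Proposition 1, deleting at most $r$ items from each part gives Pareto optima $y_1'$ and $y_2'$. Both are in the archive by the choice of $x$. Take $y_1'$ as the first parent and $y_2'$ as all other parents. Crossover yields $y_1'\cup y_2'$ with probability at least $\rho^{-|x|}$, and mutation must add at most $2r+1$ items. Thus $x$ is created with probability at least
$$\pi^\rho\,p_c\,\rho^{-|x|}\,n^{-(2r+1)}/e .$$
By (4), $|x|=O(L)=O(\log n)$, so this is $\pi^\rho n^{-O(1)}$.

Now suppose that a missing optimum $x$ has corner type with index $k$. In part (a), the set $Q_k$ has constant size. Mutation of $x^{(k)}$ then creates $x$ with probability at least $\pi n^{-O(N_0^3)}$.

In part (b), use as parents $x^{(k)}$ and the minimizers $x^{(k,j)}$ of
$$nf_k+2N_0^7f_j\qquad(j\ne k),$$
repeating a parent if $\rho>d$. All of them were found in Phase 1. By (ii), they disagree in only $O(N_0^7)=O(\log n)$ positions.

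Let $x$ differ from $x^{(k)}$ at $i\in Q_k$. This flip worsens $f_k$. It must improve some $f_j$, since otherwise undoing it would give a solution dominating $x$. By (ii),
$$2N_0^7|v_i^j|\ge2N_0^3>n|v_i^k| ,$$
so $x^{(k,j)}$ agrees with $x$ at $i$. Every bit of $x$ is therefore present in some parent. Crossover followed by a mutation that flips nothing creates $x$ with probability at least $\pi^\rho n^{-O(1)}$.

By (vi), at most $n^{C_0}$ successes are needed. Once all Pareto optima are present, every other solution has been removed. Enlarging $C$ completes the proof. □

## 4 Instantiations

The only condition to verify is Definition 3. Each of the following operators satisfies it with $1/\pi$ polynomial in $n$, so Theorem 1 gives polynomial expected time. Throughout, $\sigma=n^{-C}$.

**(a) Uniform selection with integer coefficients.** Let all coefficients be independent and uniform on $\{-R,\dots,R\}$, where $R$ is polynomial in $n$ and $R\ge n^{C+1}$. After scaling by $2/(2R+1)$, they are obtained by rounding uniform coefficients from $[-1,1]$. The resulting function $g$ satisfies
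$$\|g(x)-f(x)\|\le n/(2R+1)\le\sigma .$$
An archive has at most $(2nR+1)^{d-1}$ members. Uniform selection is thus fair with $\pi=(2nR+1)^{-(d-1)}$. For $\rho=2$, this is the usual GSEMO with uniform crossover.

**(b) Fitness sharing.** Take $g=f$ and the sharing radius $\varsigma=\sigma/n$. Following Goldberg and Richardson (1987), select $a$ with probability proportional to its shared fitness
$$\Big(\sum_{a'\in A(t)}\max\{0,\ 1-\|f(a)-f(a')\|/\varsigma\}\Big)^{-1}.$$
The members in a cube of side $\varsigma/2$ have total shared fitness at most $2$. The total over the archive is therefore $O((n/\varsigma)^d)$.

Fix $a$, and let $A_j$ consist of the members whose objective vectors are within $j\varsigma$ of $f(a)$. Since $|A_n|\le2^n$, some $j<n$ satisfies $|A_{j+1}|\le2|A_j|$. Every member of $A_j$ has shared fitness at least $1/|A_{j+1}|$, so $A_j$ has total shared fitness at least $1/2$. Hence $\pi=\Omega((\sigma/n^2)^d)$.

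**(c) Random reference points.** Take $g=f$. Draw a point uniformly from $[-2n,2n]^d$, and select the member whose objective vector is nearest to it. If the point is within $\sigma/2$ of $f(a)$, the selected member is within $\sigma$ of $f(a)$. This operator has no parameter and is fair with $\pi=(\sigma/(4n))^d$.

**Remark 1** Theorem 1 also holds for the classical random knapsack model, where $v_i=(w_i,-p_i)$ with independent $w_i,p_i$ uniform on $[0,1]$. In a frame of size $N$, the costs have the densities stated in Fact 1. Given $c_i\le L^3$, the number $u_i$ is uniform on a subset of $[-1,1]$. This subset contains $[-\frac14,\frac14]$ apart from an interval of length at most $L^3/N=o(1)$. The lower density bound for $u_i$ was used only in Steps 3 and 4 of Proposition 2, and only for sets of volume $\Omega(1)$. The proof therefore applies with $s=1/4$. □

The last result shows that Theorem 1(b) fails if crossover is switched off.

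**Proposition 4** Let $d=2$ and $p_c=0$, and let $g=f$ be $\phi$-random. For every integer $r\ge1$ there is an $\eta>0$ such that, for large $n$, the following holds with probability at least $\eta$. From some initial archive, the expected time to find the Pareto set is at least $n^r$, whatever the pre-selection.

**Proof:** Describe a solution by the items in which it differs from $x^{(2)}$. The *price* of an item is $n$ times the resulting increase of $f_2$. Its *gain* is the resulting decrease of $f_1$.

Let $m=10(r+1)$, and choose rationally independent $w_1,\dots,w_m\in[1,1.1]$ with sum $W$. Put $\theta=1/(2\phi)$, fix an integer $J>(r+1)/\theta+r+2$, and let $\gamma,\zeta>0$ be small. Consider the following items.

- There are $m$ *basic* items. The $i$th has price $w_i$ and gain $\gamma w_i$.
- For each set $S$ of between $1$ and $r$ basic items, fix $i(S)\in S$ and put $w_S=W-\sum_{i\in S}w_i-w_{i(S)}\ge0.89W$. There is an item $e_S$ with price $w_S-\zeta$ and gain $\gamma(w_S+\zeta)$.
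- There are $J$ items of type I, with price $1.1W$ and gain $\theta$.
- There are $J$ items of type II, with price $1.5W$ and gain $1.1\theta$.
- All remaining items have price greater than $2JW$.

Choose $\gamma$ so that the basic items and the items $e_S$ together gain less than $0.1\theta$. Let $x$ be the set of basic items.

A solution of price at most $W$ consists of basic items and at most one $e_S$. If it contains $e_S$, the sum of its numbers $w_S$ and $w_i$ differs from $W$, because the coefficient of $w_{i(S)}$ in that sum is at most zero. For small $\zeta$, such a solution has either a higher price or a lower gain than $x$. Hence $x$ is Pareto-optimal.

Let $y\ne x$ be within Hamming distance $r$ of $x$. Its basic items have total price at least $0.89W$. The first applicable rule below gives a solution other than $x$ that dominates $y$.

1. If $y$ contains a remaining item, take all items of type I.
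2. If $y$ contains an item of type II, replace it and all basic items by two unused items of type I.
3. If $y$ contains an item of type I, replace it and all basic items by an unused item of type II.
4. If $y$ contains some $e_S$, take one item of type I.
5. Otherwise $y=x\setminus S$ for some $S$. Take $\{e_S,i(S)\}$.

All inequalities used are strict, so they persist when the listed prices and gains vary in small fixed boxes. An item falls into a given box with probability $\Theta(1/n)$, and it has price at most $2JW$ with probability $O(1/n)$. The configuration therefore occurs with probability at least some $\eta>0$.

Start from the archive $\mathcal M_f(\{0,1\}^n\setminus\{x\})$. It cannot change until $x$ is generated, and all its members are at distance greater than $r$ from $x$. Each iteration generates $x$ with probability at most $n^{-r}$. □

## 5 Conclusions

On random linear problems with a fixed number of objectives, convergence to the entire Pareto set takes polynomial expected time once PR is equipped with uniform crossover and a fair pre-selection. Mutation finds the optima of the weighted sums and makes bounded repairs. Crossover assembles the other optima from simpler ones. Fairness keeps the required parents available even if the archive temporarily grows very large.

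Three questions remain. First, our exponents are large and have not been optimized. Second, for $d\ge3$ and two parents we do not know whether the exponent must depend on $\varepsilon$; in the proof this dependence comes only from optima of corner type. Third, we have not covered uniform selection with real coefficients, for which our argument would need a bound on the archive size throughout the run.
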